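\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{mdframed}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\INT}{\mathrm{INT}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Lap}{\mathrm{Lap}}

\title{The Price of Query Privacy in Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private predictor receives a labeled sample $S$ and then labels a stream of $T$ queries. Yan~\cite{Yan26} showed that $\mathrm{polylog}(T)$ examples can suffice for an adversarial stream if only $S$ is protected, and asked whether the queries can be protected at a similar cost.

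We show that for general learning problems they cannot, and we determine the worst-case cost. We give a partial concept class of VC dimension $1$, and a total multiclass class of Littlestone dimension at most $2$, for which $O(\log T)$ examples suffice when only $S$ is protected. Protecting the queries as well requires $\Omega(T^{1/4}/\varepsilon^{3/2})$ examples, even against an oblivious adversary. Both exponents are tight: every PAC learnable class has a query-private predictor with $\tilde O(T^{1/4}/\varepsilon^{3/2})$ examples, even against an adaptive adversary. The upper bound covers total binary classes, but the lower bound does not.
\end{abstract}

\section{Introduction}

A PAC learner~\cite{Valiant84} sees examples drawn from an unknown distribution $\D$ and labeled by an unknown concept $c\in\C$, and it returns a hypothesis that labels most of $\D$ correctly. Kasiviswanathan et al.~\cite{KLNRS08} asked for this hypothesis to be differentially private. The requirement can be prohibitive: thresholds on the real line have VC dimension $1$ and no private learner~\cite{ALMM19}.

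Dwork and Feldman~\cite{DF18} avoid this obstacle by keeping the hypothesis secret and releasing only its predictions. A noisy vote among hypotheses trained on disjoint parts of the sample answers $T$ queries from a sample that grows as $\sqrt T$ (see also~\cite{BTT18}). This predictor uses the learner as a black box. It also remembers nothing about the queries, so one user's query cannot leak into another user's answer.

The predictors that improve on $\sqrt T$ learn from their queries. This creates a second privacy problem, because a query, such as a patient's record, can be as sensitive as a training example. Naor et al.~\cite{NNSY23} therefore protect both. They answer an unbounded number of queries, provided that all are drawn from $\D$. Stemmer~\cite{Stemmer24} needs only a $\gamma$ fraction of the queries to come from $\D$. He pays a factor $1/\gamma$ for general VC classes and $\mathrm{polylog}(1/\gamma)$ for rectangles. If the true label is revealed after every round, Littlestone classes can be predicted with few mistakes under the same kind of privacy~\cite{KMMNS23,Sanyal26}.

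For streams that are entirely adversarial, Yan~\cite{Yan26} obtained a polylogarithmic dependence on $T$ by using the hard queries to shrink the concept class. Those queries are not protected, and the last open question of~\cite{Yan26} asks whether they can be. The lower bounds we know of in related streaming models are logarithmic in $T$~\cite{CLNSS24}, so they leave room for a positive answer.

\begin{mdframed}
\begin{center}
How many labeled examples does it take to answer $T$ adversarial queries when the queries must also stay private?
\end{center}
\end{mdframed}

\subsection{Adversary models and concept classes}
We use two of the adversaries of~\cite{Yan26}. Both may know $c$ and $\D$, and neither sees the sample.
\begin{itemize}
\item \textbf{Oblivious online adversary.} The queries are fixed beforehand and arrive one by one.
\item \textbf{Adaptive online adversary.} Each query may depend on the earlier answers.
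\end{itemize}
We allow \emph{partial} concepts~\cite{AHHM21}, which are undefined on some points, and arbitrary label sets. Partial concepts are the standard way to express assumptions such as a margin between the classes. The distribution $\D$ respects the assumption, while the adversary's queries need not.

\subsection{Our Result}
We prove the following.
\begin{enumerate}
\item \textbf{Lower bound (Theorem~\ref{thm:lower}).} There is a partial binary class $\INT$ of VC dimension $1$ for which every query-private predictor needs $\Omega(T^{1/4}/\varepsilon^{3/2})$ examples against an oblivious adversary. The same holds for a total multiclass class of Littlestone dimension at most $2$.

\item \textbf{Separation (Claim~\ref{clm:log}).} If only the sample is protected, $O(\log T/\varepsilon)$ examples suffice for $\INT$, against an adaptive adversary and with $\delta=0$. Query privacy thus increases the sample complexity exponentially.

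\item \textbf{Matching upper bound (Theorem~\ref{thm:upper}).} Every PAC learnable class, whether total or partial, binary or multiclass, has a query-private predictor with $\tilde O(T^{1/4}/\varepsilon^{3/2})$ examples against an adaptive adversary.
\end{enumerate}
The lower bound is our main result. To our knowledge it is the first lower bound polynomial in $T$ for privately predicting a learnable class. Table~\ref{tab:comparison} places these bounds among the earlier ones.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\hline
\textbf{Class} & \textbf{Queries} & \textbf{Query privacy} & \textbf{Sample size} & \textbf{Reference}\\
\hline
Any VC class & adaptive & yes & $\tilde O(\sqrt T)$ & \cite{DF18,BTT18}\\
Total VC class & drawn from $\D$ & yes & indep.\ of $T$ & \cite{NNSY23}\\
Total VC class & $\gamma$ fraction from $\D$ & yes & $\tilde O(1/\gamma)$ & \cite{Stemmer24}\\
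Total VC class & oblivious & no & $\tilde O(\log^{3.5}T)$ & \cite{Yan26}\\
Halfspaces & adaptive & no & $\tilde O(\log T)$ & \cite{Yan26}\\
\hline
$\INT$ & adaptive & no & $O(\log T)$ & this work\\
$\INT$ & oblivious & yes & $\Omega(T^{1/4})$ & this work\\
Any learnable class & adaptive & yes & $\tilde O(T^{1/4})$ & this work\\
\hline
\end{tabular}
\caption{Labeled sample size when the class and $\alpha,\beta,\varepsilon$ are fixed. Factors polylogarithmic in $1/\delta$ are omitted.}
\label{tab:comparison}
\end{table}

\subsection{The main ideas}
\begin{enumerate}
\item \textbf{Ideas from previous works.}
\begin{enumerate}
\item \textbf{Fingerprinting.} We use the correlation identity behind Tardos codes~\cite{Tardos03}, which Bun et al.~\cite{BUV14} brought to privacy. As in attacks based on traitor tracing~\cite{DNRRV09,Ullman13} and the online attack of~\cite{BSU17}, the bit addressed to a user can be read only with that user's data. Our class is close in spirit to the random-graph classes of~\cite{RG26}, which separate online from private learning. Labels that identify the target also appear there.

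\item \textbf{Learning from hard queries.} Our predictor follows the principle of~\cite{Yan26} that a round which costs privacy should make progress. Training many learners on disjoint sets of queries appears in~\cite{NNSY23,KMMNS23}. The privacy accounting is a form of target charging~\cite{CL23}.
\end{enumerate}

\item \textbf{Two simultaneous tracing attacks.} In $\INT$ the positive points form a clique in a graph, and no negative point is adjacent to them. A predictor can recognize a positive query through its edges to the $N$ training points or through its edges to earlier queries. We attack both.
\begin{enumerate}
\item \textbf{Probes.} A probe is adjacent to a random part of the clique. If the answers rely on edges to the sample, about $N^2$ probes trace a training point. Probes are useful to the predictor, however, since future positive points tend to be adjacent to them. We therefore send few of them, at random times.

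\item \textbf{Decoys.} A decoy is adjacent to a random part of the earlier probes and to no point of the clique. Judged by earlier queries it can look exactly like a positive point, yet it is of no help in recognizing later positive points. If the answers rely on edges to the probes, about $(N^2)^2$ decoys trace a probe.
\end{enumerate}
Probes and decoys together interpolate between a fresh positive point and a fresh negative point. An accurate predictor must change its answer somewhere along the way.

\item \textbf{Using the sample to screen queries.} A noisy vote among $K\approx\sqrt T$ learners, which we call students, can answer all $T$ queries. We train each student on a few queries of its own. The sample decides whether a query is worth learning from, by looking ahead at how the student would fare on genuine examples. A typical point of $\D$ is either worth learning from or already labeled correctly by most students. Only $\tilde O(K)$ queries pass the screening, so a sample of size $\tilde O(\sqrt K)$ can pay for them.
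\end{enumerate}

\subsection{Discussion and Open Questions}
Our results settle the worst-case dependence on $T$ and $\varepsilon$ over all learnable classes, up to logarithmic factors. Several questions remain.
\begin{enumerate}
\item \textbf{Total binary classes.} The question in~\cite{Yan26} was posed for total binary classes, and we do not resolve that case. For it we improve $\sqrt T$ to $T^{1/4}$. Theorem~\ref{thm:lower} shows that a smaller exponent would have to use a property that partial classes lack, such as Sauer's lemma or uniform convergence.

\item \textbf{Dimension and running time.} Our upper bound grows as $d^{2.5}$ with the VC dimension $d$, and its lookahead takes time exponential in $d$. Can either be improved?

\item \textbf{Offline queries.} Our attack relies on the order of arrival, since a probe is answered before the decoys attached to it appear. What does query privacy cost when all queries are given at once?
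\end{enumerate}

\section{Prediction Model}\label{sec:model}

A \emph{concept} is a function from a subset of $X$ to a countable label set $Y$. It is \emph{total} if it is defined on all of $X$. A list of labeled examples is \emph{realizable} by a class $\C$ if some $c\in\C$ agrees with all of them. We assume that $X$ is countable, to avoid questions of measurability. The model follows~\cite{NNSY23,Yan26}.

\begin{mdframed}
\textbf{Prediction.} Fix $c\in\C$ and a distribution $\D$ on the points where $c$ is defined. The predictor $\A$ gets a sample $S$ of $N$ independent draws from $\D$, labeled by $c$. For $t=1,\dots,T$:
\begin{enumerate}
\item $\A$ picks a hypothesis $h_t:X\to Y$, which it keeps secret.
\item The adversary sends any point $x_t\in X$.
\item $\A$ answers $a_t=h_t(x_t)$.
\end{enumerate}
\end{mdframed}

\begin{definition}[Accuracy]
$\A$ is \emph{$(\alpha,\beta)$-accurate} against a type of adversary if, for all $c$, $\D$ and adversaries of that type, with probability at least $1-\beta$ every $h_t$ satisfies $\err_\D(h_t):=\Pr_{x\sim\D}[h_t(x)\ne c(x)]\le\alpha$.
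\end{definition}

Two random variables $U,U'$ are \emph{$(\varepsilon,\delta)$-indistinguishable} if $\Pr[U\in E]\le e^\varepsilon\Pr[U'\in E]+\delta$ for every event $E$, and likewise with $U$ and $U'$ exchanged.

\begin{definition}[Query privacy, after~\cite{NNSY23}]\label{def:privacy}
Consider the following game with a secret bit $b$. An attacker chooses two arbitrary labeled samples $S^0,S^1$ of size $N$ that differ in at most one entry, and $\A$ gets $S^b$. The attacker then sends $T$ queries adaptively and sees the answers. If $S^0=S^1$, it may declare one \emph{challenge round}. In that round it sends two points $x^0,x^1$, the predictor gets $x^b$, and the answer is withheld. $\A$ is \emph{$(\varepsilon,\delta)$-query-private} if the views of every attacker under $b=0$ and $b=1$ are $(\varepsilon,\delta)$-indistinguishable.
\end{definition}

Without the challenge round, this is the privacy of the sample required in~\cite{Yan26}. Our lower bound uses only attackers that fix all their queries in advance. Throughout, $\varepsilon\in(0,1]$.

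\section{Preliminaries}

\subsection{Learning Theory}
A \emph{symmetric learner} $B$ maps every finite list of labeled examples to a function $X\to Y$, deterministically and regardless of the order of the list. A \emph{leave-one-out error} of $B$ on a list is an entry that $B$ mislabels when it is given all the other entries.

\begin{definition}
Let $m_\C(\theta)$ be the least integer $m\ge1$ for which some symmetric learner makes at most $\theta n$ leave-one-out errors on every realizable list of every length $n>m$.
\end{definition}

\begin{fact}\label{fact:loo}
If $\C$ is a total or partial binary class of VC dimension $d\ge1$, then $m_\C(\theta)\le d/\theta$ for $\theta\in(0,1)$. If $\C$ is any PAC learnable class, then $m_\C(\theta)$ is finite for all $\theta>0$.
\end{fact}
The first statement is the guarantee of the one-inclusion graph algorithm~\cite{HLW94,AHHM21}. The second is standard, and we recall its proof in Appendix~\ref{app:prelim}.

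\subsection{Differential Privacy}

Say that $p$ has the \emph{arcsine law} if $p=\sin^2\vartheta$ with $\vartheta$ uniform in $(0,\pi/2)$. For a bit $b$ let
\[
\xi(b,p)=\frac{b-p}{\sqrt{p(1-p)}}.
\]
If $b\sim\mathrm{Ber}(p)$, then $\xi(b,p)$ has mean $0$ and variance $1$.

\begin{lemma}[Fingerprinting~\cite{Tardos03}]\label{lem:fp}
Let $G:\{0,1\}^n\to\mathbb R$. Draw $p$ from the arcsine law, and then draw independent bits $b_1,\dots,b_n\sim\mathrm{Ber}(p)$. Then
\[
\E\Big[G(b_1,\dots,b_n)\sum_{i=1}^n\xi(b_i,p)\Big]=\frac{G(\mathbf 1)-G(\mathbf 0)}{\pi}.
\]
\end{lemma}

The next lemma bounds how much a private output can correlate with one user's bits.

\begin{lemma}\label{lem:score}
Let $\omega,a,a'$ be random variables such that $a$ and $a'$ are $(\varepsilon,\delta)$-indistinguishable conditioned on every value of $\omega$. Let $Z$ be a real function with $|Z(\omega,\cdot)|\le W(\omega)$. Suppose that
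\[
\E Z(\omega,a')=0,\qquad \E Z(\omega,a')^2\le\tau^2,\qquad \E W(\omega)\le\tau^2,\qquad \delta\tau\le\varepsilon/3 .
\]
Then $\E Z(\omega,a)\le2\varepsilon\tau$.
\end{lemma}

The last lemma says that a private test costs little when it is unlikely to pass. It is a variant of the target-charging technique~\cite{CL23}.

\begin{lemma}\label{lem:charge}
Let $L\ge1$. Let $P$ and $Q$ be two processes that draw $\omega$ from the same distribution and then output a bounded number of bits. Suppose that $\omega$ and the first $j-1$ bits determine whether there is a $j$-th bit, and also a number $\eta_j\le\varepsilon/(4L)$. Suppose that, for each value of the $j$-th bit, its conditional probabilities under $P$ and $Q$ are within a factor $e^{\eta_j}$. Let $p_j$ be the conditional probability under $P$ that this bit is $1$. Then for every event $E$,
\[
P(E)\le e^{\varepsilon}Q(E)+e^{-L}+P\Big(\sum_j\eta_j^2p_j>\frac{\varepsilon^2}{24L}\Big).
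\]
\end{lemma}
All three lemmas are proved in Appendix~\ref{app:prelim}.

\section{Lower Bound with Oblivious Adversary}

In this section we define the hard class and a random query stream for it. The points are named so that a predictor learns only which of its input points are adjacent. We then show that an accurate predictor must react either to the edges between probes and the sample, or to the edges between decoys and probes. Privacy limits both reactions.

\subsection{The Class of Intersecting Families}
Let $X$ be the set of finite subsets of $\mathbb N$. For a finite family $P$ of nonempty, pairwise intersecting sets in $X$, define
\[
c_P(x)=\begin{cases}
+1&\text{if }x\in P,\\
-1&\text{if $x$ is disjoint from every member of $P$},\\
\text{undefined}&\text{otherwise.}
\end{cases}
\]
Let $\INT$ be the class of all $c_P$. Let $\INT^{\mathrm{tot}}$ be the total multiclass class in which $c_P$ takes the label ``$P$'' wherever it was undefined. For $z\in X$, let $g_z(x)=+1$ if $x\cap z\neq\emptyset$, and $g_z(x)=-1$ otherwise.

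\begin{observation}
$\INT$ has VC dimension $1$ and can be learned online with one mistake. $\INT^{\mathrm{tot}}$ can be learned online with two mistakes, so its Littlestone dimension is at most $2$.
\end{observation}
\begin{proof}
Two points labeled $(+1,+1)$ intersect, and two points labeled $(+1,-1)$ do not. Hence no pair is shattered. If $z\in P$, then $g_z$ agrees with $c_P$ wherever $c_P$ is defined. So it suffices to predict $-1$ until a positive point $z$ appears, and then to use $g_z$. For $\INT^{\mathrm{tot}}$, any other mistake of this learner reveals $P$.
\end{proof}

Put distinct sets at distance $1$ if they intersect and at distance $2$ otherwise. This is a metric, and learning $\INT$ amounts to recognizing a cluster of diameter at most $1$ that lies at distance $2$ from the negative points. The task stays easy when only the sample is protected.

\begin{claim}\label{clm:log}
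$\INT$ has a predictor with $N=O\big(\frac{1}{\alpha\varepsilon}\log\frac{2T}{\beta}\big)$ that is $(\alpha,\beta)$-accurate against an adaptive adversary and $(\varepsilon,0)$-differentially private with respect to the sample.
\end{claim}
The predictor waits for a query $z$ such that $g_z$ fits the sample, and uses $g_z$ from then on. The proof is in Appendix~\ref{app:log}, which also treats $\INT^{\mathrm{tot}}$.

\subsection{Query Generator}
Algorithm~\ref{alg:generator} produces a target, a distribution and a query sequence. It looks at neither the sample nor the answers.

\begin{algorithm}[ht]
\caption{Query Generator}\label{alg:generator}
\textbf{Parameters:} $N$, $T$, a rate $\rho\in(0,1/2]$, and $M=3(N+1)^2$.
\begin{enumerate}
\item Let $V^+=\{v^+_1,\dots,v^+_M\}$, $V^-=\{v^-_1,\dots,v^-_M\}$ and $V=V^+\cup V^-\cup[T]$. Start with the graph on $V$ whose only edges form a clique on $V^+$.
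\item For $t=1,\dots,T$, using fresh randomness:
\begin{enumerate}
\item Make $t$ a \emph{probe} with probability $\rho$, and a \emph{decoy} otherwise.
\item Draw $p_t$ from the arcsine law. Draw $b_{t,u}\sim\mathrm{Ber}(p_t)$ for $u\in V^+\cup[t-1]$, and $e_{t,s}\sim\mathrm{Ber}(p_s)$ for $s\in[t-1]$.
\item If $t$ is a probe, join it to every $v\in V^+$ with $b_{t,v}=1$, and to every probe $s<t$ with $e_{t,s}=1$.
\item If $t$ is a decoy, join it to every probe $s<t$ with $b_{t,s}=e_{t,s}=1$.
\end{enumerate}
\item Let the \emph{tokens} be the two-element subsets of $V$ and the ordered pairs in $V\times V$. Name the tokens by a uniformly random bijection onto an initial segment of $\mathbb N$. For $u\in V$, let $x_u$ contain the name of $\{u,v\}$ for each neighbor $v$ of $u$, and the name of $(u,v)$ for every other $v\in V$, including $v=u$.
\item Output the target $c_P$ with $P=\{x_v:v\in V^+\}$, the uniform distribution $\D$ on $\{x_v:v\in V^+\cup V^-\}$, and the queries $x_1,\dots,x_T$.
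\end{enumerate}
\end{algorithm}

Distinct vertices get distinct points, and their points intersect exactly when the vertices are adjacent. Since $V^+$ is a clique and the vertices of $V^-$ are isolated, $c_P$ labels $V^+$ by $+1$ and $V^-$ by $-1$.

\subsection{Analysis}

\begin{claim}\label{clm:hide}
Let $U\subseteq V$. Conditioned on all the choices in Step~2, the distribution of $(x_u)_{u\in U}$ depends only on the graph induced on $U$.
\end{claim}
\begin{proof}
Every $x_u$ has $|V|$ elements, and no name lies in three of these sets. Two sets share one name if their vertices are adjacent, and none otherwise. Any two tuples with these properties and the same induced graph differ by a permutation of the names. The distribution of $(x_u)_{u\in U}$ is invariant under such permutations, so it is uniform on these tuples.
\end{proof}

For the rest of the section, fix an $(\varepsilon,\delta)$-query-private predictor $\A$ that is $(\alpha,\beta)$-accurate against an oblivious adversary. Assume $\alpha+\beta\le1/10$ and $\delta\le\varepsilon/(3\sqrt T)$.

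We analyze the following experiment. Run Algorithm~\ref{alg:generator}, and draw independent uniform signs $y_1,\dots,y_N$. Give $\A$ the sample whose $i$-th entry is the point of $v_i^{y_i}$ with label $y_i$, and then send the queries $x_1,\dots,x_T$. Define
\begin{align*}
G_t(\mathbf b)&=\Pr\big[a_t=+1\ \big|\ t\text{ is a probe and }(b_{t,v_i^+})_{i\in[N]}=\mathbf b\big],\\
G'_t(\mathbf b)&=\Pr\big[a_t=+1\ \big|\ t\text{ is a decoy and }(b_{t,s})_{s<t}=\mathbf b\big].
\end{align*}
The answer $a_t$ is computed from the sample and $x_1,\dots,x_t$. Under either conditioning, the signs and the graph induced on these points are independent of $p_t$. By Claim~\ref{clm:hide}, conditioning on $p_t$ as well therefore changes neither probability. Let
\[
\Delta=\sum_{t=1}^T\big(G_t(\mathbf 1)-G_t(\mathbf 0)\big),\qquad
\Delta'=\sum_{t=1}^T\big(G'_t(\mathbf 1)-G'_t(\mathbf 0)\big).
\]

\begin{claim}[Accuracy]\label{clm:gap}
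$\Delta+\Delta'\ge 3T/4$.
\end{claim}
\begin{proof}
Fix $t$. Let $q^+$ and $q^-$ be the probabilities that $h_t$ gives the label $+1$ to the points of $v^+_{N+1}$ and $v^-_{N+1}$, respectively.

We first show that $q^+-q^-\ge3/4$. A draw from $\D$ is given by a uniform sign and a uniform index in $[M]$. If the sample and a test point are drawn from $\D$, then $h_t$ errs on the test point with probability at most $\alpha+\beta\le1/10$. The $N+1$ indices are distinct with probability at least $4/5$, so conditioned on this event the error probability is at most $1/8$. The distribution of the graph is invariant under permutations of the indices. Hence the conditioned process has the same error probability as our experiment with test index $N+1$. This gives $\frac12(1-q^+)+\frac12q^-\le\frac18$, as required.

Now compare the possible new vertices by their edges to the sample vertices and to $[t-1]$. None of them is adjacent to a negative sample vertex or to an earlier decoy. Conditioned on the signs, on the types and parameters $p_s$ of the earlier queries, and on the graph induced on the sample and $[t-1]$, their other edges are as follows.
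\begin{center}
\begin{tabular}{lll}
\hline
New vertex & Positive sample vertices & Probe $s<t$\\
\hline
$v^+_{N+1}$ & all & independently with probability $p_s$\\
probe $t$ with $\mathbf b=\mathbf 1$ & all & independently with probability $p_s$\\
probe $t$ with $\mathbf b=\mathbf 0$ & none & independently with probability $p_s$\\
decoy $t$ with $\mathbf b=\mathbf 1$ & none & independently with probability $p_s$\\
decoy $t$ with $\mathbf b=\mathbf 0$ & none & none\\
$v^-_{N+1}$ & none & none\\
\hline
\end{tabular}
\end{center}
By Claim~\ref{clm:hide}, equal rows give $\A$ identically distributed inputs. Thus $q^+=G_t(\mathbf 1)$, $G_t(\mathbf 0)=G'_t(\mathbf 1)$ and $G'_t(\mathbf 0)=q^-$. The $t$-th terms of $\Delta$ and $\Delta'$ therefore add up to $q^+-q^-\ge 3/4$.
\end{proof}

In the next two proofs, $\omega$ consists of the signs and all the choices of Algorithm~\ref{alg:generator}. It determines the input of $\A$.

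\begin{claim}[Privacy of the sample]\label{clm:sample}
$\Delta\le2\pi\varepsilon N\sqrt{T/\rho}$.
\end{claim}
\begin{proof}
For $i\in[N]$ define the score
\[
Z_i=\sum_{t\text{ is a probe}}\mathbf 1[a_t=+1]\cdot\xi(b_{t,v_i^+},p_t).
\]
Lemma~\ref{lem:fp}, applied to each $G_t$, gives $\sum_i\E Z_i=\rho\Delta/\pi$.

Fix $i$, and let $a'$ be the answers when the $i$-th example is replaced by $(\emptyset,-1)$. Given $\omega$, the answers $a$ and $a'$ are $(\varepsilon,\delta)$-indistinguishable. The bits $b_{t,v_i^+}$ affect only edges at $v_i^+$, and the modified input does not contain this vertex. By Claim~\ref{clm:hide}, conditioned on the types, the parameters $p_t$ and $a'$, these bits are still independent with $b_{t,v_i^+}\sim\mathrm{Ber}(p_t)$. So the score computed from $a'$ has mean $0$ and second moment at most $\rho T$.

For any answers, $|Z_i|$ is at most $\sum_{t\text{ is a probe}}|\xi(b_{t,v_i^+},p_t)|$, whose mean is at most $\rho T$. Lemma~\ref{lem:score} with $\tau=\sqrt{\rho T}$ gives $\E Z_i\le2\varepsilon\sqrt{\rho T}$. Summing over $i$ proves the claim.
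\end{proof}

\begin{claim}[Privacy of the queries]\label{clm:queries}
$\Delta'\le4\pi\varepsilon\rho T^{3/2}$.
\end{claim}
\begin{proof}
For $s\in[T]$ define
\[
Z'_s=\sum_{t>s,\ t\text{ is a decoy}}\mathbf 1[a_t=+1]\cdot\xi(b_{t,s},p_t).
\]
Lemma~\ref{lem:fp}, applied to each $G'_t$, gives $\sum_s\E Z'_s=(1-\rho)\Delta'/\pi$.

If $s$ is a decoy, the bits $b_{t,s}$ affect no edge, so the conditional mean of $Z'_s$ is $0$. Now condition on $s$ being a probe. Let $a'$ be the answers in the rounds after $s$ when $x_s$ is replaced by $\emptyset$. Given $\omega$, query privacy makes $a'$ $(\varepsilon,\delta)$-indistinguishable from the true answers in those rounds. The bits $b_{t,s}$ affect only edges at $s$, and the modified input does not contain this vertex. As in the previous proof, Lemma~\ref{lem:score} applies, now with $\tau=\sqrt T$. The conditional mean of $Z'_s$ is thus at most $2\varepsilon\sqrt T$.

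Hence $\E Z'_s\le2\rho\varepsilon\sqrt T$. Sum over $s$ and use $1-\rho\ge1/2$.
\end{proof}

Choosing the rate of the probes gives the main result.

\begin{theorem}\label{thm:lower}
Let $T\ge1/\varepsilon^2$, $\delta\le\varepsilon/(3\sqrt T)$ and $\alpha+\beta\le1/10$. Every $(\varepsilon,\delta)$-query-private predictor for $\INT$ or $\INT^{\mathrm{tot}}$ that is $(\alpha,\beta)$-accurate on $T$ queries against an oblivious adversary has sample size
\[
N\ge\frac{T^{1/4}}{90\,\varepsilon^{3/2}}.
\]
\end{theorem}
\begin{proof}
The analysis uses only whether a label equals $+1$, so it applies to both classes. Take $\rho=1/(16\pi\varepsilon\sqrt T)\le1/2$. Claim~\ref{clm:queries} gives $\Delta'\le T/4$, and then Claim~\ref{clm:gap} gives $\Delta\ge T/2$. By Claim~\ref{clm:sample},
\[
N\ge\frac{\sqrt{\rho T}}{4\pi\varepsilon}=\frac{T^{1/4}}{16\pi^{3/2}\varepsilon^{3/2}}\ge\frac{T^{1/4}}{90\,\varepsilon^{3/2}}.\qedhere
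\]
\end{proof}

In the robust everlasting model of~\cite{Stemmer24}, the stream is infinite, and each query is drawn from $\D$ with probability $\gamma$ and is adversarial otherwise. The $\mathrm{polylog}(1/\gamma)$ bound proved there for rectangles cannot extend to all learnable classes.

\begin{corollary}
Let $\alpha,\beta\le1/25$, $\varepsilon\le1/2$, $\gamma\le\varepsilon^2/100$ and $\delta\le\varepsilon\sqrt\gamma$. A private everlasting robust predictor for $\INT$ or $\INT^{\mathrm{tot}}$ with these parameters needs $\Omega(\gamma^{-1/4}\varepsilon^{-3/2})$ examples.
\end{corollary}
\begin{proof}
The first $T=\lfloor1/(100\gamma)\rfloor$ queries are all adversarial with probability at least $0.99$. So the predictor is $(\alpha,\beta/0.99)$-accurate on $T$ oblivious queries. Privacy in~\cite{Stemmer24} refers to adding or removing an example or a query, and two such steps give $(2\varepsilon,3\delta)$-query privacy. These parameters satisfy the conditions of Theorem~\ref{thm:lower}.
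\end{proof}

\section{Query-Private Prediction with Adaptive Adversary}

In this section we match Theorem~\ref{thm:lower} for every learnable class. The predictor keeps $K\approx\sqrt T$ students, each holding a short list of past queries with the labels they received. A list may contain points on which the target is undefined, so a learner has no guarantee on it. Instead we use the sample to measure the \emph{risk} of a list, which is how easily it extends to a long sequence of mistakes on genuine examples. This is related to smoothed online learning~\cite{BRS24}, where the adversary must draw each point from a set of noticeable probability. The empty list has low risk, and a student takes a query only if its risk stays low.

\subsection{The Predictor}
Let $\theta=\alpha/200$ and $m=m_\C(\theta/4)$, and let $B$ be the corresponding symmetric learner. For a large absolute constant $C$, set
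\begin{gather*}
\varepsilon_0=\varepsilon\theta,\qquad
L=\Big\lceil C\ln\frac{2Tm}{\alpha\beta\varepsilon\delta}\Big\rceil,\qquad
\delta_0=4Te^{-L},\qquad r=mL,\\
K=\Big\lceil\frac{CL^2\sqrt T}{\varepsilon_0}\Big\rceil,\qquad
k=\Big\lceil\frac{CL^2\sqrt{rK}}{\varepsilon_0}\Big\rceil,\qquad
n=\Big\lceil\frac{kr}{\theta}\Big\rceil,\qquad N=km+rn.
\end{gather*}
Split the sample into $k$ \emph{blocks} of size $m$ and $r$ \emph{layers} $S_1,\dots,S_r$ of size $n$. Write $\clip(u)=\min\{1,\max\{0,u\}\}$. Ties between labels are broken in a fixed order.

\paragraph{Teachers.} Running $B$ on the blocks gives hypotheses $f_1,\dots,f_k$. Let $y^*(x)$ be the most frequent label among $f_1(x),\dots,f_k(x)$. If a fraction $u$ of the teachers give this label, let $\psi(x)=\clip(6u-4)$. So $\psi(x)=0$ for $u\le2/3$, and $\psi(x)=1$ for $u\ge5/6$.

\paragraph{Risk.} An example $z=(x,y)$ is a \emph{mistake} for a list $\sigma$ if $B(\sigma)(x)\ne y$. Write $\sigma z$ for $\sigma$ with $z$ appended. Every list of length $r$ has risk $v(\sigma)=1$. A list of length $\ell<r$ has risk
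\[
v(\sigma)=\max\big\{u\in[0,1]:\text{at least $un$ entries $z$ of $S_{\ell+1}$ are mistakes for $\sigma$ and have }v(\sigma z)\ge u\big\}.
\]
Note that $v(\sigma)$ depends only on $\sigma$ and the layers $S_{\ell+1},\dots,S_r$.

\paragraph{Usefulness.} Let $\theta_\ell=\theta(1+\ell/r)$. If $\sigma$ has length $\ell<r$ and $z$ is a mistake for $\sigma$, define
\[
\phi(\sigma,z)=\clip\Big(\frac{\theta_{\ell+1}-v(\sigma z)}{\theta/r}\Big).
\]
In this case $\phi(\sigma,z)=1$ when $v(\sigma z)\le\theta_\ell$, and $\phi(\sigma,z)=0$ when $v(\sigma z)\ge\theta_{\ell+1}$. In all other cases let $\phi(\sigma,z)=0$.

\begin{algorithm}[ht]
\caption{ScreeningPredictor}\label{alg:predictor}
\textbf{Inputs:} A labeled sample of size $N$, split as above.
\begin{enumerate}
\item Start with $K$ empty lists $\sigma_1,\dots,\sigma_K$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Draw independent $\nu,\nu',\nu''\sim\Lap(1/(50L))$ and a uniform $J\in[K]$.
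\item Receive $x_t$. Let $z=(x_t,y^*(x_t))$ and $F=\psi(x_t)\cdot\frac1K\sum_{j=1}^K\phi(\sigma_j,z)$.
\item \textbf{Screening test.} Call the query \emph{hard} if $F+\nu>0.1$.
\item If the query is hard, answer $y^*(x_t)$ and run the \textbf{update test}: append $z$ to $\sigma_J$ if $\phi(\sigma_J,z)+\nu'>0.02$, unless $\sigma_J$ already has length $r$.
\item Otherwise let $y$ be the most frequent label among $B(\sigma_1)(x_t),\dots,B(\sigma_K)(x_t)$, and let $u$ be its share. Run the \textbf{vote test}: answer $y$ if $u+\nu''>0.75$, and a fixed default label otherwise.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The randomness of a round is drawn before its query arrives. The hypothesis $h_t$ maps each possible query to the answer it would get. Each noise variable exceeds $0.02$ in absolute value with probability $e^{-L}$. The numerical inequalities that rely on the choice of $C$ are checked in Appendix~\ref{app:parameters}.

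\subsection{Analysis}

\begin{claim}\label{clm:sens}
Changing one training example changes each $\phi(\sigma,z)$ by at most $1/k$. For fixed lists and a fixed query, it changes $F$ by at most $6/k$, and if it changes $y^*(x_t)$, then $F=0$ before and after the change.
\end{claim}
\begin{proof}
Suppose the example lies in a layer. By downward induction on the length, every risk changes by at most $1/n$. Indeed, if $u\ge 1/n$ satisfies the condition defining $v(\sigma)$ for one sample, then $u-1/n$ satisfies it for the other. So $\phi$ and $F$ change by at most $r/(\theta n)\le1/k$.

Suppose the example lies in a block. Then one teacher changes, $\phi$ does not, and $\psi$ changes by at most $6/k$. If $y^*(x_t)$ changes, its share is at most $1/2+1/k\le2/3$ for both samples, so $\psi(x_t)=0$ for both.
\end{proof}

\begin{claim}\label{clm:few}
Let $p_t$ be the probability that query $t$ is hard, given the earlier rounds and $x_t$. Let $H$ be the number of hard queries. For every sample and every adversary, with probability at least $1-2e^{-L}$ we have $H+\sum_tp_t\le1000\,rK$.
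\end{claim}
\begin{proof}
Let $q_t$ be the probability, under the same conditioning, that a list grows in round $t$. If $F\le0.08$, then $p_t\le e^{-L}\le1/T$. If $F>0.08$, then more than a $0.04$ fraction of the students have $\phi(\sigma_j,z)>0.04$. A list then grows whenever the query is hard, $J$ is such a student, and $\nu'\ge0$. So $q_t\ge p_t/50$ in this case.

An indicator $I$ with mean $q$ satisfies $\E e^{q/2-I}\le1$ and $\E e^{I-2q}\le1$. The lists grow at most $rK$ times in total. Multiplying the first inequality over the rounds and applying Markov's inequality gives $\sum_tq_t\le2(rK+L)$, except with probability $e^{-L}$. In the same way, the second gives $H\le2\sum_tp_t+L$, except with probability $e^{-L}$. Since $L\le r$, we obtain $\sum_tp_t\le201\,rK$ and $H\le403\,rK$.
\end{proof}

\begin{claim}[Privacy Guarantee]\label{clm:privacy}
Algorithm~\ref{alg:predictor} is $(\varepsilon_0,\delta_0)$-query-private. For two samples that differ in one entry, this holds even if the view includes the lists of all students at all times.
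\end{claim}
\begin{proof}
We may assume that the attacker is deterministic. If the statistic of a test changes by at most $w$, the probability of either outcome changes by a factor of at most $e^{50Lw}$. We apply Lemma~\ref{lem:charge}, with $\varepsilon_0$ in place of $\varepsilon$, to the outcomes of the tests in the two executions.

\emph{Different samples.} Let $\omega$ be the indices $J$ of all rounds, and record the outcomes of all tests. Given $\omega$ and a common sequence of outcomes, the two executions have the same queries, answers and lists, until some hard query has different labels $y^*$ in the two. Call this a \emph{conflict}, and stop recording there. By Claim~\ref{clm:sens}, a conflict requires $F=0$, so it has probability at most $Te^{-L}$ in either execution.

Until then, the screening and update tests have $\eta_j\le300L/k$, and the vote tests have $\eta_j=0$. By Claim~\ref{clm:few}, except with probability $2e^{-L}$,
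\[
\sum_j\eta_j^2p_j\le(300L/k)^2\cdot1000\,rK\le\varepsilon_0^2/(24L).
\]
Without a conflict, the view and the lists are the same function of $\omega$ and the outcomes in both executions. Lemma~\ref{lem:charge} gives indistinguishability with additive term $(T+3)e^{-L}\le\delta_0$.

\emph{Equal samples and a challenge round.} Let the challenge round use its own three noise variables, drawn in advance. This does not change the distribution of the execution. Let $\omega$ consist of these variables, all indices $J$ and all update noises $\nu'$. Record the outcomes of the screening and vote tests outside the challenge round.

Let $j^*$ be the index $J$ of the challenge round. That round can change only $\sigma_{j^*}$. Whether a list changes in another round depends only on that list, the sample, the query, the screening outcome and $\omega$. So, given $\omega$ and a common sequence of outcomes, the two executions differ only in $\sigma_{j^*}$, until a recorded vote test passes with different labels $y$ in the two. Call this a conflict, and stop recording there. A conflict requires $u\le1/2+1/K\le0.73$, so it has probability at most $Te^{-L}$ in either execution.

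Until then, $F$ and $u$ differ by at most $1/K$ between the executions. Hence $\eta_j\le50L/K$ and
\[
\sum_j\eta_j^2p_j\le2T(50L/K)^2\le\varepsilon_0^2/(24L).
\]
Lemma~\ref{lem:charge} again completes the proof.
\end{proof}

We turn to accuracy. Fix $c$, $\D$ and an adaptive adversary.

\begin{claim}\label{clm:empty}
With probability at least $1-e^{-L}$, the empty list has risk less than $\theta$.
\end{claim}
\begin{proof}
Call $(z_1,\dots,z_r)$ a \emph{chain} if each $z_i$ is a mistake for $(z_1,\dots,z_{i-1})$. Draw $r$ independent labeled examples from $\D$, and fix $i>m$. Condition on $z_{i+1},\dots,z_r$ and on the multiset $\{z_1,\dots,z_i\}$. Since $B$ is symmetric, this determines which of the later examples are mistakes. The example $z_i$ is uniform in the multiset, so it is a mistake with probability at most $\theta/4$. By downward induction on $i$, the examples form a chain with probability at most $(\theta/4)^{r-m}$.

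If the empty list has risk at least $\theta$, then unfolding the definition shows that at least a $\theta^r$ fraction of $S_1\times\dots\times S_r$ are chains. By Markov's inequality, this has probability at most
\[
(\theta/4)^{r-m}\theta^{-r}=(4^{1-L}/\theta)^m\le e^{-L}.\qedhere
\]
\end{proof}

For a list $\sigma$ of length $\ell<r$, let $R_\sigma$ be the set of points $x$ in the support of $\D$ such that $z=(x,c(x))$ is a mistake for $\sigma$ and $v(\sigma z)\ge\theta_\ell$. Every mistake $(x,c(x))$ with $x\notin R_\sigma$ has usefulness $1$. The next claim uses the moment argument by which privacy implies generalization~\cite{DFHPRR15}.

\begin{claim}\label{clm:generalize}
With probability at least $1-\beta/2$ the following holds. If a student starts a round with a list $\sigma$ of length $\ell<r$ and $v(\sigma)<\theta_\ell$, then $\D(R_\sigma)\le6\theta$.
\end{claim}
\begin{proof}
Fix a round, a student and a length $\ell<r$. Let $R=R_\sigma$ if this student starts this round with a list $\sigma$ of length $\ell$, and $R=\emptyset$ otherwise. Condition on the whole sample except $S_{\ell+1}$. Then $R$ is a function of the list. By Claim~\ref{clm:privacy}, it is an $(\varepsilon_0,\delta_0)$-differentially private function of $S_{\ell+1}$.

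If $v(\sigma)<\theta_\ell$, fewer than $\theta_\ell n\le2\theta n$ entries of $S_{\ell+1}$ lie in $R$. So it suffices to bound the probability of the event $E$ that $\D(R)>6\theta$ while fewer than $2\theta n$ entries lie in $R$.

Let $g=\lceil L/(10\theta)\rceil\le n/3$, and choose $g$ distinct positions of $S_{\ell+1}$ at random. Let $E'$ be the event that $\D(R)>6\theta$ and the chosen entries all lie outside $R$. Then
\[
\Pr[E']\ge(1-3\theta)^g\Pr[E]\ge e^{-4\theta g}\Pr[E].
\]
Now run the predictor with the chosen entries replaced by fresh examples. The resulting set is independent of the original chosen entries, so for it the event $E'$ has probability at most $e^{-6\theta g}$. Group privacy and $\varepsilon_0\le\theta$ give $\Pr[E']\le e^{\theta g}(e^{-6\theta g}+g\delta_0)$. Therefore
\[
\Pr[E]\le e^{-\theta g}+g\delta_0e^{5\theta g}\le e^{-L/10}+8gTe^{-L/2}.
\]
A union bound over the $TKr$ choices finishes the proof.
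\end{proof}

\begin{corollary}[Accuracy Guarantee]\label{cor:accuracy}
Algorithm~\ref{alg:predictor} is $(\alpha,\beta)$-accurate against an adaptive adversary.
\end{corollary}
\begin{proof}
By the leave-one-out guarantee for lists of length $m+1$, each teacher has expected error at most $\theta/4$. The teachers are independent, so by the Chernoff bound their average error is at most $\theta$, except with probability $e^{-\theta k/3}$. Assume this event, the events of Claims~\ref{clm:empty} and~\ref{clm:generalize}, and that all noise variables have absolute value at most $0.02$. Together these hold with probability at least $1-\beta$.

A list $\sigma$ is then extended by $z$ only if $\phi(\sigma,z)>0$. By induction, every list of length $\ell$ held by a student has risk less than $\theta_\ell$. In particular $\ell<r$, because $\theta_r<1$. Hence $\D(R_{\sigma_j})\le6\theta$ for all $j$ at the start of every round.

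Fix a round $t$. Call $x$ \emph{good} if at least $5/6$ of the teachers label it correctly and it lies in at most a $0.05$ fraction of the sets $R_{\sigma_j}$. By Markov's inequality, the points that are not good have mass at most $6\theta+120\theta\le\alpha$.

Let $x$ be good, so that $y^*(x)=c(x)$ and $\psi(x)=1$. If $x$ is declared hard, the answer is correct. Otherwise $F\le0.12$. A student that mislabels $x$ either has usefulness $1$ or has $x\in R_{\sigma_j}$. So at most a $0.12+0.05$ fraction of the students mislabel $x$. The label $c(x)$ has share at least $0.83$, and it passes the vote test. Thus $h_t$ is correct on all good points.
\end{proof}

Claim~\ref{clm:privacy}, Corollary~\ref{cor:accuracy} and the parameter setting give the upper bound.

\begin{theorem}\label{thm:upper}
Let $\C$ be any PAC learnable class, let $\alpha,\beta,\varepsilon,\delta\in(0,1]$, and let $m=m_\C(\alpha/800)$. There is an $(\varepsilon,\delta)$-query-private predictor for $\C$ that is $(\alpha,\beta)$-accurate on $T$ queries against an adaptive adversary, with sample size
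\[
N=O\left(\Big(\frac m\alpha\Big)^{2.5}\cdot\frac{T^{1/4}}{\varepsilon^{3/2}}\cdot\log^{5.5}\frac{2Tm}{\alpha\beta\varepsilon\delta}\right).
\]
For a total or partial binary class of VC dimension $d\ge1$, this is $\tilde O\big(d^{2.5}\,T^{1/4}/(\alpha^5\varepsilon^{3/2})\big)$.
\end{theorem}

\appendix
\section{Appendix}

\subsection{Proofs for the Preliminaries}\label{app:prelim}

\begin{proof}[Proof of the second statement of Fact~\ref{fact:loo}]
Take a learner with expected error at most $\theta/4$ from $m_0$ examples. Let $B(\sigma)(x)$ be its most likely prediction on $x$ when it is trained on $m_0$ independent uniform entries of $\sigma$. On the empty list let $B$ be arbitrary.

Consider a realizable list of length $n\ge4m_0/\theta$ and a uniform index $i$. Trained on draws from the whole list, the learner mislabels entry $i$ with probability at most $\theta/4$. Excluding index $i$ from the draws changes their distribution by at most $m_0/n\le\theta/4$ in total variation. So the error probability becomes at most $\theta/2$. Conditioned on $i$ being a leave-one-out error of $B$, this probability is at least $1/2$. Hence $B$ makes at most $\theta n$ such errors.
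\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
Let $f(p)=\E[G\mid p]$. Differentiating the product measure gives
\[
\E\Big[G\sum_i\xi(b_i,p)\ \Big|\ p\Big]=\sqrt{p(1-p)}\,f'(p)=\frac12\cdot\frac{d}{d\vartheta}f(\sin^2\vartheta).
\]
The average of the right-hand side over $\vartheta\in(0,\pi/2)$ is $(f(1)-f(0))/\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
The positive and negative parts of $Z(\omega,a')$ have the same mean $\mu\le\tau/2$. Apply indistinguishability to each part for fixed $\omega$, and then average over $\omega$. This gives
\[
\E Z_+(\omega,a)\le e^\varepsilon\mu+\delta\tau^2,\qquad
\E Z_-(\omega,a)\ge e^{-\varepsilon}\mu-\delta\tau^2.
\]
So $\E Z(\omega,a)\le\tau\sinh\varepsilon+2\delta\tau^2\le(1.2+2/3)\,\varepsilon\tau\le2\varepsilon\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Let $\lambda=2L/\varepsilon\ge2$. Consider one bit, which equals $1$ with conditional probability $p$ under $P$ and $q$ under $Q$. Write $\eta=\eta_j$, so that $\lambda\eta\le1/2$ and $\eta\le1/4$. Let $1+w$ be the ratio of the $Q$-probability to the $P$-probability of the observed value. Under $P$ we have $\E w=0$. Since $|p-q|\le(e^\eta-1)\min\{p,1-p\}$, we also have
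\[
\E w^2=\frac{(p-q)^2}{p(1-p)}\le2(e^\eta-1)^2p\le2.6\,\eta^2p .
\]
(If $p\in\{0,1\}$, then $q=p$ and $w=0$.) As $1+w\ge e^{-\eta}$, Taylor's theorem gives
\[
(1+w)^{-\lambda}\le1-\lambda w+\tfrac12\lambda(\lambda+1)e^{\eta(\lambda+2)}w^2\le1-\lambda w+2.1\,\lambda^2w^2 .
\]
Hence $\E(1+w)^{-\lambda}\le\exp(6\lambda^2\eta^2p)$.

Let $\Lambda$ be the logarithm of the likelihood ratio of $P$ to $Q$ for the whole sequence. Multiplying over the bits gives $\E_P\exp\big(\lambda\Lambda-6\lambda^2\sum_j\eta_j^2p_j\big)\le1$. By Markov's inequality,
\[
\Lambda\le6\lambda\sum_j\eta_j^2p_j+L/\lambda
\]
except with probability $e^{-L}$. The right-hand side is at most $\varepsilon$ when $\sum_j\eta_j^2p_j\le\varepsilon^2/(24L)$. Finally, $P(E)\le e^\varepsilon Q(E)+P(\Lambda>\varepsilon)$.
\end{proof}

\subsection{The Predictor without Query Privacy}\label{app:log}

\begin{proof}[Proof of Claim~\ref{clm:log}]
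Let $e(z)$ be the number of training examples that $g_z$ mislabels, and let $\Gamma=\frac8\varepsilon\ln\frac{2(T+2)}\beta$. Take $N=\lceil12\Gamma/\alpha\rceil$. Draw $\mu\sim\Lap(2/\varepsilon)$ once. Say that a value $w$ \emph{passes} if $w+\nu\le2\Gamma+\mu$, where $\nu\sim\Lap(4/\varepsilon)$ is fresh for each test.

First test $e(\emptyset)-3\Gamma$. If it passes, answer all queries with the constant hypothesis $g_\emptyset=-1$. Otherwise test $e(x_t)$ in each round $t$, and answer $-1$ as long as the tests fail. At the first query $z$ that passes, answer $+1$, stop testing, and use $g_z$ from then on. The tests form one run of \texttt{AboveThreshold} on queries of sensitivity $1$, which is $(\varepsilon,0)$-differentially private~\cite[Theorem~3.23]{DR14}. The answers are computed from its output and the queries.

With probability at least $1-\beta/2$, all $T+2$ noise variables have absolute value at most $\Gamma/2$. Then values up to $\Gamma$ pass, and values above $3\Gamma$ fail. If the first test fails, the sample has $e(\emptyset)>4\Gamma$ positive examples. A positive point $x$ has $e(x)=0$, and a negative point has $e(x)\ge e(\emptyset)$. So, up to and including the round in which a test passes, $h_t$ has error $0$.

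The hypothesis adopted after a test passes makes at most $6\Gamma\le\alpha N/2$ training errors. All answers before that test are $-1$. Hence, for fixed coins of the adversary, the adopted hypothesis belongs to a list of $T+1$ hypotheses that is independent of the sample. By the Chernoff bound, the probability that one of them has error above $\alpha$ and at most $\alpha N/2$ training errors is at most $(T+1)e^{-\alpha N/8}\le\beta/2$.
\end{proof}

For $\INT^{\mathrm{tot}}$, the same approach gives $(\varepsilon,\delta)$-privacy of the sample with $N=O\big(\frac1{\alpha\varepsilon}\log\frac{2T}{\beta\delta}\big)$. First run a stability-based histogram~\cite[Section~3.3]{Vadhan17} on the labels. This algorithm is $(\varepsilon,\delta)$-differentially private and reports only labels that occur in the sample. With probability at least $1-\beta$, it reports any given label that occurs more than $\Gamma'=O\big(\frac1\varepsilon\log\frac2{\beta\delta}\big)$ times. If it reports a label ``$P$'', the target is known.

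Otherwise at most $\Gamma'$ examples have a label outside $\{\pm1\}$. Run the predictor above with $\Gamma$ increased to at least $\Gamma'$. A positive point now has $e(x)\le\Gamma$. If the first test fails, a negative point has $e(x)\ge e(\emptyset)>4\Gamma$. So until a test passes, $h_t$ errs only on the points labeled ``$P$''. By the Chernoff bound these have mass at most $\alpha$, except with probability $\beta$. The rest of the proof is unchanged, and rescaling $\varepsilon$ and $\beta$ by constants gives the bound.

\subsection{Parameter Setting for the Screening Predictor}\label{app:parameters}
All the statements below hold once the absolute constant $C$ is large enough.

\paragraph{Privacy.} By the definitions of $k$ and $K$,
\[
\frac{300L}{k}\le\frac{300\,\varepsilon_0}{CL\sqrt{rK}},\qquad
\frac{50L}{K}\le\frac{50\,\varepsilon_0}{CL\sqrt T}.
\]
Both are at most $\varepsilon_0/(4L)$, as Lemma~\ref{lem:charge} requires. The two sums in the proof of Claim~\ref{clm:privacy} are at most $10^8\varepsilon_0^2/(C^2L^2)\le\varepsilon_0^2/(24L)$. Also $\varepsilon_0\le\varepsilon$ and $\delta_0\le\delta$.

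\paragraph{Accuracy.} We have $(4/e)^L\ge4/\theta$, as used in Claim~\ref{clm:empty}. We also have $n\ge3g$ and $\theta k\ge CL^2$. The numbers $T,K,r,g$ and $1/\beta$ are bounded by a fixed polynomial in $C$ and $\frac{2Tm}{\alpha\beta\varepsilon\delta}$, while $e^{L}\ge\big(\frac{2Tm}{\alpha\beta\varepsilon\delta}\big)^{C}$. Therefore
\[
TKr\big(e^{-L/10}+8gTe^{-L/2}\big)\le\beta/2,\qquad
(3T+1)e^{-L}+e^{-\theta k/3}\le\beta/2 .
\]
These are the union bounds in Claim~\ref{clm:generalize} and Corollary~\ref{cor:accuracy}.

\paragraph{Sample size.} Finally,
\[
N=km+rn=O\Big(\frac{kr^2}{\theta}\Big)
=O\Big(\frac{L^3r^{2.5}\,T^{1/4}}{\theta\,\varepsilon_0^{3/2}}\Big)
=O\Big(\frac{m^{2.5}L^{5.5}\,T^{1/4}}{\alpha^{2.5}\,\varepsilon^{3/2}}\Big).
\]

\end{document}
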